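\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[breakable]{tcolorbox}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1:\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}
\title{Scale-free weak output synchronization of linear multi-agent systems with network-independent exponential bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider identical, stabilizable and detectable linear agents on an unknown, fixed directed graph with nonnegative weights. Each agent measures only a noise-free weighted sum of relative outputs. Adaptive protocols are known to drive these measurements to zero on every graph if the agents are left-invertible, minimum-phase and of relative degree one, but the transient depends on the graph. We construct protocols under which each measurement obeys an exponential bound determined by the agent model, the agent's own initial relative state and a chosen positive tolerance. The size, topology and weights of the network do not enter the constants. For left-invertible agents that may join a running network, a time-invariant odd protocol with this property exists if and only if a rank condition on the agent holds. The condition allows every relative degree and many non-minimum-phase agents. If the agents start together and share a clock, stabilizability and detectability suffice. The protocols exchange no messages. They initialize their own states, and their inputs decay exponentially with constants that do depend on the network.
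\end{abstract}
\end{frontmatter}

\section{Introduction}

A protocol for a multi-agent system (MAS) is called scale-free if it is designed from the agent model alone. Classical designs are not of this kind. For example, the protocols of \cite{grip} handle minimum-phase agents of any relative degree, but use a bound on the Laplacian spectrum. Adaptive gains remove the need for such bounds on graphs with a spanning tree; see \cite{li} for relative states and \cite{lv} for relative outputs.

Stoorvogel, Saberi, Liu and Wen \cite{source} removed the connectivity assumption too. Their protocols make every signal received from the network converge to zero, which yields \emph{weak output synchronization}. Their non-collaborative result \cite[Theorem 1]{source} needs agents that are left-invertible, minimum-phase and of relative degree one. Their second result treats stabilizable and observable agents, but the protocols must exchange their states. The non-collaborative design for bounded disturbances in \cite{delta} keeps the same three structural assumptions. All these guarantees are asymptotic. The design does not depend on the network, but the time needed to reach a given accuracy does (Remark \ref{rem:slow}).

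Transients can be prescribed by funnel control \cite{irs}. In networks, this has been done for scalar agents on undirected graphs \cite{lts}, and for high-order agents that follow a leader and measure relative states \cite{br17}. We are not aware of a network-independent bound for general linear agents that measure only relative outputs on an arbitrary directed graph.

This paper strengthens \cite[Theorem 1]{source} in three ways.
\begin{itemize}
\item Convergence is replaced by an exponential bound for each agent, with constants that do not depend on the network.
\item The relative degree assumption is removed, and the minimum-phase assumption is weakened to a rank condition. For left-invertible agents that may join a running network, this condition is necessary as well as sufficient among time-invariant odd protocols (Theorem \ref{thm1}).
\item With a common clock and starting time, the bound is achieved for all stabilizable and detectable agents, still without messages (Theorem \ref{thm2}).
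\end{itemize}
There is one restriction that \cite{source} does not have. The initial states of the agents are arbitrary, but each protocol sets its own initial state. Remark \ref{rem:domain} shows that, in the setting of Theorem \ref{thm1} and for agents that are not asymptotically stable, the bound is incompatible with allowing all initial protocol states.

Several tools are borrowed. The barrier gain comes from \cite{irs}, the use of an input filter in place of output derivatives from \cite{irt}, and the nesting of barriers from \cite{br14}. Our coordinates are a variant of the special coordinate basis \cite{scb}, and the reduced-order observer is the one used in \cite{source}. That periodic control can overcome unstable zeros goes back to \cite{kpt}; alternating estimation and control phases are used in \cite{miller}.

\subsection*{Preliminaries on graph theory}

We write $|\cdot|$ for the Euclidean norm, $\C^+$ for the closed right half plane and $D$ for $d/dt$. A graph on $\{1,\dots,N\}$ is given by weights $a_{ij}\geq0$ with $a_{ii}=0$, where $a_{ij}>0$ represents an edge from $j$ to $i$. Its Laplacian $L=[\ell_{ij}]$ has $\ell_{ii}=\sum_ja_{ij}$ and $\ell_{ij}=-a_{ij}$ for $j\neq i$.

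A \emph{bicomponent} is a maximal strongly connected set of nodes. It is \emph{basic} if no edge enters it from outside. The bicomponents can be ordered so that all edges between them point forward. For each bicomponent $\cB$, the Laplacian of the subgraph on $\cB$ has a positive left null vector. Thus there are $h_i>0$ such that
\begin{equation}\label{h}
\sum_{i,j\in\cB}h_ia_{ij}(p_i-p_j)=0\qquad\text{for all }p\in\R^{\cB}.
\end{equation}

\section{Uniform weak synchronization of MAS}

The agents are
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,
\end{equation}
with $x_i\in\R^n$ and $u_i\in\R^m$. Throughout, $(A,B)$ is stabilizable and $(C,A)$ is detectable. Agent $i$ measures only
\begin{equation}\label{zeta}
\zeta_i=\sum_ja_{ij}(y_i-y_j)=Cz_i,\qquad z_i=\sum_j\ell_{ij}x_j .
\end{equation}
The relative state $z_i$ satisfies $\dot z_i=Az_i+B\sum_j\ell_{ij}u_j$.

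Agent $i$ joins at a time $t_i\in\R$ with an arbitrary state. It can measure only agents that are already present, so $t_j\leq t_i$ whenever $a_{ij}>0$. In particular, the agents of a bicomponent start together. The usual setting is $t_i=0$ for all $i$.

\begin{definition}[Uniform network stability]\label{def:uns}
Let $\varepsilon>0$. A protocol achieves uniform network stability with rate $\sigma>0$ if there is a constant $M$ such that the following holds for every $N$, every graph, all permitted starting times and all initial agent states. The solution exists for all later times, each $e^{\sigma t}u_i(t)$ is bounded, and
\begin{equation}\label{bound}
|\zeta_i(t)|\leq Me^{-\sigma(t-t_i)}\bigl(|z_i(t_i)|+\varepsilon\bigr),\qquad t\geq t_i,\quad i=1,\dots,N .
\end{equation}
\end{definition}

In particular $\zeta_i\to0$, so we obtain weak output synchronization \cite[Lemma 1]{source}. That is, the outputs synchronize within each basic bicomponent, and the remaining outputs approach convex combinations of these trajectories. With a directed spanning tree, all outputs synchronize. Detectability also gives $z_i\to0$.

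\begin{remark}\label{rem:slow}
Suppose $A$ is not Hurwitz, and choose $a$ with $Ce^{At}a\not\to0$. Take two agents with a single edge $a_{21}=d$, and let $z_2(0)=a$. Then $\dot z_2=Az_2+dB(u_2-u_1)$. Linear protocols and the non-collaborative protocol of \cite{source} have global solutions for every continuous input. For them, continuous dependence on $d$ gives $\zeta_2\to Ce^{At}a$ on bounded intervals as $d\to0$, so \eqref{bound} fails. The same example shows that \eqref{bound} cannot be accompanied by a similar network-independent bound on the inputs.
\end{remark}

We use two classes of non-collaborative protocols. In each class, all agents run the same protocol.

\begin{definition}[Time-invariant protocol]
A time-invariant protocol has the form
\begin{equation}\label{tiform}
\dot\xi_i=f(\xi_i,\zeta_i),\qquad u_i=g(\xi_i,\zeta_i),\qquad \xi_i(t_i)=\iota(\zeta_i(t_i)),
\end{equation}
where $\xi_i$ is finite-dimensional, $f$ and $g$ are locally Lipschitz on an open set $\mathcal D$, and $\iota$ is continuous with $(\iota(\zeta),\zeta)\in\mathcal D$ for all $\zeta$. It is \emph{odd} if replacing the signal $\zeta_i$ by $-\zeta_i$ replaces $u_i$ by $-u_i$.
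\end{definition}

Linear protocols and the non-collaborative protocol of \cite{source}, started at zero, are odd.

\begin{definition}[Clocked protocol]
In a clocked protocol all agents start at $t_i=0$, and $u_i(t)$ is determined by $t$ and by $\zeta_i$ on $[0,t]$.
\end{definition}

\begin{problem}\label{p1}
Given $(A,B,C)$ and $\varepsilon>0$, find a time-invariant odd protocol that achieves uniform network stability with some positive rate.
\end{problem}

\begin{problem}\label{p2}
Given $(A,B,C)$ and $\varepsilon,\sigma>0$, find a clocked protocol that achieves uniform network stability with rate $\sigma$.
\end{problem}

\section{Scale-free time-invariant protocol design for MAS}

Define
\[
R(s)=\begin{pmatrix}sI-A&-B\\C&0\end{pmatrix},\qquad
\mu=\max_{\lambda\in\C^+}\dim\ker(\lambda I-A).
\]
The agent is \emph{left-invertible} if $R(s)$ is injective for all but finitely many $s$.

\begin{assumption}\label{ass}
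The agent is left-invertible, and
\begin{equation}\label{rank}
\rank R(s)\geq n+\mu\qquad\text{for all }s\in\C^+ .
\end{equation}
\end{assumption}

\begin{remark}
Stabilizability gives $\mu\leq m$. A left-invertible minimum-phase agent has $\rank R(s)=n+m$ on $\C^+$, so it satisfies \eqref{rank} whatever its relative degree. This includes all agents of \cite[Theorem 1]{source}. If $\mu=1$, condition \eqref{rank} excludes only points of $\C^+$ at which the whole transfer matrix vanishes. If $\mu=0$, then $A$ is Hurwitz and $u_i=0$ solves Problem \ref{p1}. We therefore take $\mu\geq1$ in the rest of this section.
\end{remark}

Both of our protocols contain the following \emph{barrier chain}. Let $\gamma(v)=v/(1-v^2)$ for $|v|<1$, applied entrywise to vectors. Given a vector signal $w_i$ and a scalar $\psi_i>0$, the chain of length $r\geq1$ has states $\eta_{i,0},\dots,\eta_{i,r-1}$ and is defined by
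\begin{equation}\label{chain}
\begin{aligned}
e_{i,0}&=w_i/\psi_i, & e_{i,k+1}&=\eta_{i,k}/\psi_i+\gamma(e_{i,k}),\\
\eta_{i,r}&=-\psi_i\gamma(e_{i,r}),\qquad & \dot\eta_{i,k}&=\eta_{i,k+1},
\end{aligned}
\end{equation}
for $k=0,\dots,r-1$. Its domain is the open set on which all entries of $e_{i,0},\dots,e_{i,r}$ lie in $(-1,1)$. With $e_{i,r+1}=0$ we have
\begin{equation}\label{eta}
D^k\eta_{i,0}=\eta_{i,k}=\psi_i\bigl(e_{i,k+1}-\gamma(e_{i,k})\bigr),\qquad k=0,\dots,r .
\end{equation}
Hence $r$ derivatives of $\eta_{i,0}$ are available without differentiating any measurement.

\begin{tcolorbox}[breakable,colback=white]
\textbf{Protocol 1: Time-invariant protocol}

Choose $K_0$ as in Lemma \ref{lem:square} of the appendix. Apply Lemma \ref{lem:form} to $(A,BK_0,C)$ with $\alpha=0$. This gives the coordinates \eqref{form} and matrices $\Gamma$, $K(s)$, $X(s)$. Take $r\geq1$ with $r\geq\deg K$ and $r>\deg X$.

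Choose $F$, $J$ and $\sigma>0$ such that all eigenvalues of
\[
A_{00},\qquad A_{22}+A_{21}F,\qquad A_{22}+JC_2
\]
have real part less than $-\sigma$. Write $\Gamma\zeta_i=(\zeta_{1i},\zeta_{2i})$. The protocol consists of \eqref{chain} and
\begin{equation}\label{prot1}
\begin{aligned}
\dot q_i&=A_{22}q_i+A_{21}\zeta_{1i}+J(C_2q_i-\zeta_{2i}),\qquad & \dot\psi_i&=-\sigma\psi_i,\\
w_i&=\zeta_{1i}-Fq_i, & u_i&=K_0K(D)\eta_{i,0}.
\end{aligned}
\end{equation}
At time $t_i$, the states $q_i,\eta_{i,0},\dots,\eta_{i,r-1}$ are zero and $\psi_i=\varepsilon+2^{r+1}|\zeta_{1i}(t_i)|$.
\end{tcolorbox}

\begin{theorem}\label{thm1}
Let the agents \eqref{agent} be stabilizable, detectable and left-invertible, with measurements \eqref{zeta}, and let $\varepsilon>0$. Problem \ref{p1} is solvable if and only if \eqref{rank} holds. In that case Protocol 1 (or $u_i=0$, if $A$ is Hurwitz) solves it, with $M$ and $\sigma$ depending only on $(A,B,C)$.
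\end{theorem}

The proof uses two lemmas. The first shows that coupled barrier chains stay away from the boundary of their domain.

\begin{lemma}\label{lem:barrier}
Let $\cB$ be a bicomponent, and let \eqref{chain} hold for $i\in\cB$ on $[t_0,T)$, where $T\leq\infty$, $\psi_i=\bar\psi_ie^{-\alpha t}$, $\bar\psi_i>0$ and $\alpha\geq0$. Suppose that
\begin{equation}\label{wdyn}
D(e^{\alpha t}w_i)=\phi(t)\Bigl(\sum_{j\in\cB}\ell_{ij}e^{\alpha t}\eta_{j,0}+b_i(t)\Bigr),\qquad i\in\cB,
\end{equation}
with $0\leq\phi\leq1$ and bounded $b_i$. If $\cB$ is basic, suppose also that $\sum_{i\in\cB}h_iw_i=0$. Then all $\gamma(e_{i,k})$ are bounded. The bound depends only on $L$, $r$, $\alpha$, the $\bar\psi_i$, the values $e_{i,k}(t_0)$ and the bound on the $b_i$.
\end{lemma}

\begin{proof}
The entries can be treated separately, so let $w_i$ be scalar. Put $p_i=\bar\psi_i\gamma(e_{i,0})$. By \eqref{eta} and $|e_{j,1}|<1$, equation \eqref{wdyn} becomes
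\begin{equation}\label{e0}
\bar\psi_i\dot e_{i,0}=\phi\Bigl(-\sum_{j\in\cB}\ell_{ij}p_j+b_i'\Bigr)
\end{equation}
with bounded $b_i'$. Let $d_i=\sum_{j\notin\cB}a_{ij}$. Applying \eqref{h} to the vector $(p_i^2)$ gives
\[
Q(p):=\sum_{i,j\in\cB}h_ip_i\ell_{ij}p_j
=\tfrac12\sum_{i,j\in\cB}h_ia_{ij}(p_i-p_j)^2+\sum_{i\in\cB}h_id_ip_i^2 .
\]
By strong connectivity, $Q$ can vanish only on constant vectors. If $\cB$ is not basic, some $d_i$ is positive and $Q$ is positive definite. If $\cB$ is basic, then $\min_ip_i\leq0\leq\max_ip_i$, because $p_i$ has the sign of $w_i$ and $\sum h_iw_i=0$. This closed cone contains no nonzero constant vector. In both cases $Q(p)\geq c_1|p|^2$ along the solution, with $c_1>0$ depending only on $L$.

Let $V=-\frac12\sum_{i\in\cB}h_i\bar\psi_i^2\log(1-e_{i,0}^2)$. As a function of $p$, it is continuous and tends to infinity with $|p|$. From \eqref{e0},
\[
\dot V=\sum_{i\in\cB}h_ip_i\bar\psi_i\dot e_{i,0}\leq\phi\,(-c_1|p|^2+c_2|p|).
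\]
Thus $V$ never exceeds the larger of $V(t_0)$ and its maximum over $|p|\leq c_2/c_1$. So $\gamma(e_{i,0})$ is bounded, and by \eqref{e0} so is $\dot e_{i,0}$.

For $1\leq k\leq r$, equations \eqref{chain} and \eqref{eta} give
\[
\dot e_{i,k}=-\gamma(e_{i,k})+\bigl[e_{i,k+1}+\alpha e_{i,k}-\alpha\gamma(e_{i,k-1})+\gamma'(e_{i,k-1})\dot e_{i,k-1}\bigr].
\]
If $\gamma(e_{i,k-1})$ and $\dot e_{i,k-1}$ are bounded, the bracket is bounded by some $c_3$. Then $|e_{i,k}|$ decreases whenever $|\gamma(e_{i,k})|>c_3$, so $\gamma(e_{i,k})$ and $\dot e_{i,k}$ are bounded. Induction on $k$ finishes the proof.
\end{proof}

The second lemma serves the converse. It shows that the neighbors of an agent can jointly imitate exponential inputs of arbitrary size, even though each of them obeys the protocol.

Suppose that some protocol solves Problem \ref{p1}. Decrease $\sigma$, if necessary, so that $(C,A+\sigma I)$ is detectable, and let $\Omega=\{s:\re s>-\sigma\}$. The \emph{root} is an agent with no incoming edge and zero initial state, which starts before all others. Its input is zero by oddness, so its state stays zero. A \emph{probe} is an agent whose only incoming edge comes from the root. Any finite collection of probes can be attached to one root without affecting each other.

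For $T>0$, let $\mathcal U_T$ be the set of continuous $\omega:[0,T]\to\R^m$ with the following property. For every $\kappa>0$ there are finitely many probes $j$ with $t_j\leq0$, and numbers $\beta_j\geq0$, such that
\begin{equation}\label{UT}
\sum_j\beta_j<\kappa,\qquad \max_{[0,T]}\Bigl|\omega+\sum_j\beta_ju_j\Bigr|<\kappa .
\end{equation}
This set is closed under sums, positive multiples and uniform limits. Reversing the initial state of a probe reverses its input. Hence $\mathcal U_T$ is a closed linear subspace.

\begin{lemma}\label{lem:probe}
Let the agent be left-invertible, and suppose that a protocol solves Problem \ref{p1}. For every $T>0$ and $s_0\in\C^+$ there is a subspace $E\subset\C^m$ of dimension $\mu$ such that, for all $b\in E$, the real and imaginary parts of $e^{s_0t}b$ belong to $\mathcal U_T$.
\end{lemma}

\begin{proof}
A probe with edge weight $d$ that starts at time $0$ with relative state $a$ obeys
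\[
\dot z=Az+dBg(\xi,Cz),\quad \dot\xi=f(\xi,Cz),\quad z(0)=a,\quad \xi(0)=\iota(Ca).
\]
For $(a,d)=(0,0)$ these are the equations of the root, so they have a solution on $[0,T]$. By continuous dependence, there is $\delta>0$ such that $u=g(\xi,Cz)$ is uniformly bounded on $[0,T]$ for $|a|\leq\delta$ and $0<d\leq\delta$.

Let $a$ run through the columns of $\delta I_n$, and collect the corresponding signals $d\,u$ in an $m\times n$ matrix $v_d(t)$. Then $v_d\to0$ uniformly on $[0,T]$ as $d\to0$. By \eqref{bound}, Lemma \ref{lem:montel} applies to each column. Along a sequence $d\to0$, the Laplace transforms $\hat v_d$ therefore converge on $\Omega$ to an analytic matrix $V$, and there is an analytic matrix $Z$ with
\[
(sI-A)Z(s)-BV(s)=\delta I_n .
\]
Evaluating at $\lambda\in\C^+$ with $\rank(\lambda I-A)=n-\mu$ gives $\rank V(\lambda)\geq\mu$. Hence $\rank V(s)\geq\mu$ outside a discrete subset of $\Omega$.

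Let $\re s>0$ and $c\in\C^n$. Along the same sequence, uniformly for $t\in[0,T]$,
\[
\int_0^\infty e^{-s\tau}v_d(t+\tau)c\,d\tau
=e^{st}\Bigl(\hat v_d(s)-\int_0^te^{-s\tau}v_d(\tau)\,d\tau\Bigr)c
\;\longrightarrow\;e^{st}V(s)c .
\]
For fixed $d$, the function $v_d$ is bounded and continuous, so the left side is a uniform limit of finite Riemann sums. By time invariance, each column of $v_d(\cdot+\tau)$ is $d$ times the input of a probe started at $-\tau$. The real and imaginary parts of these sums are thus combinations of probe inputs. For fine partitions, the absolute values of their coefficients add up to at most $2d\sqrt n\,|c|/\re s$, which tends to zero with $d$. Signs are absorbed by oddness. So the real and imaginary parts of $e^{st}V(s)c$ belong to $\mathcal U_T$.

Finally, take $s_\nu\to s_0$ with $\re s_\nu>0$ and $\rank V(s_\nu)\geq\mu$. Choose $\mu$ orthonormal vectors in each $\im V(s_\nu)$, and pass to a subsequence along which they converge. Let $E$ be the span of the limits. The claim follows because $\mathcal U_T$ is a closed subspace.
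\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Sufficiency.} Protocol 1 has the form \eqref{tiform} and is odd. Since $|\gamma(v)|\leq2|v|$ for $|v|\leq\frac12$, the initial values satisfy $|e_{i,k}(t_i)|\leq2^{k-r-1}\leq\frac12$ for $k\leq r$. Thus the protocol starts in its domain.

Put $\bar z_i=z_i-\sum_j\ell_{ij}X(D)\eta_{j,0}$. By \eqref{division},
\begin{equation}\label{zbar}
\dot{\bar z}_i=A\bar z_i+\bar B\sum_j\ell_{ij}\eta_{j,0}.
\end{equation}
Only the first block of $X$ is nonzero. Hence $\bar z_i=(\bar z_{0i},z_{1i},z_{2i})$, where $z_{1i}$ and $z_{2i}$ are blocks of $z_i$ itself. Moreover, $\zeta_{1i}=z_{1i}$ and $\zeta_{2i}=C_2z_{2i}$. With $\tilde q_i=q_i-z_{2i}$ we obtain
\begin{align*}
\dot{\tilde q}_i&=(A_{22}+JC_2)\tilde q_i,\\
\dot z_{2i}&=(A_{22}+A_{21}F)z_{2i}+A_{21}(w_i+F\tilde q_i),\\
z_{1i}&=w_i+F(z_{2i}+\tilde q_i).
\end{align*}
The network does not appear in these equations. As long as the solution exists, each entry of $w_i$ is smaller in modulus than $\psi_i(t_i)e^{-\sigma(t-t_i)}$. Since $\tilde q_i(t_i)=-z_{2i}(t_i)$, variation of constants gives
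\begin{equation}\label{local}
|z_{1i}|+|z_{2i}|+|q_i|\leq M_0e^{-\sigma(t-t_i)}\bigl(|z_i(t_i)|+\varepsilon\bigr),
\end{equation}
where $M_0$ depends only on the design. This proves \eqref{bound} on the interval of existence. The first block row of \eqref{zbar} then shows that $e^{\sigma t}\bar z_{0i}$ is bounded there too.

It remains to prove global existence and to bound the inputs. We take the bicomponents in order. Suppose that all agents in bicomponents before $\cB$ have global solutions with $e^{\sigma t}\eta_{j,k}$ bounded for $0\leq k\leq r$. Let $[t_0,T)$ be the maximal interval of existence for $\cB$. Write $A_1$ for the middle block row of $A$. Then \eqref{wdyn} holds with $\alpha=\sigma$, $\phi=1$ and the bounded functions
\[
b_i=e^{\sigma t}\Bigl(\sigma w_i+A_1\bar z_i-F\dot q_i+\sum_{j\notin\cB}\ell_{ij}\eta_{j,0}\Bigr).
\]
If $\cB$ is basic, \eqref{h} gives $\sum_{\cB}h_i\zeta_i=0$. The $q_i$ obey the same linear equation and start from zero at the same time, so $\sum_{\cB}h_iq_i=0$ and $\sum_{\cB}h_iw_i=0$.

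Lemma \ref{lem:barrier} now bounds all $\gamma(e_{i,k})$. By \eqref{eta}, the signals $e^{\sigma t}\eta_{i,k}$ and $e^{\sigma t}u_i$ are bounded. If $T$ were finite, the $x_i$ would stay bounded and each $(\xi_i,\zeta_i)$ would stay in a compact subset of $\mathcal D$, contradicting maximality. So $T=\infty$, which completes the induction.

\emph{Necessity.} Suppose that a protocol solves Problem \ref{p1}, while $\rank R(s_0)<n+\mu$ for some $s_0\in\C^+$. Fix $T>0$ and take $E$ from Lemma \ref{lem:probe}. The space $\C^n\times E$ has dimension $n+\mu$, so it contains a unit vector $(a_T,b_T)\in\ker R(s_0)$.

Let $\omega=\re(e^{s_0t}b_T)$, and choose probes as in \eqref{UT} with $\kappa<1$. At time $0$, attach a \emph{test agent} that has weight $\beta_j$ on probe $j$ and weight $1-\sum\beta_j$ on the root. Its relative state satisfies
\begin{equation}\label{test}
\dot z=Az+B\Bigl(u-\sum_j\beta_ju_j\Bigr).
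\end{equation}
Choose its initial state so that $z(0)=\re a_T$.

If $-\sum\beta_ju_j$ is replaced by $\omega$, the closed loop of the test agent has the solution $z=\re(e^{s_0t}a_T)$, $\zeta=0$, $u=0$. By continuous dependence, we can choose $\kappa$ so small that $|\zeta|\leq1/T$ on $[0,T]$. In addition, \eqref{bound} gives $|\zeta(t)|\leq M(1+\varepsilon)e^{-\sigma t}$ for all $t\geq0$. Hence $\hat\zeta\to0$ on $\Omega$ as $T\to\infty$.

Repeat the construction with imaginary parts, and combine the two real trajectories into a complex one with initial value $a_T$. Along a sequence $T\to\infty$, the vectors $(a_T,b_T)$ converge to a unit vector $(a,b)\in\ker R(s_0)$. Lemma \ref{lem:montel} then yields an analytic function $Y$ on $\Omega$ with
\[
R(s)Y(s)=\begin{pmatrix}a\\0\end{pmatrix},\qquad\text{whereas}\qquad
R(s)\begin{pmatrix}a\\b\end{pmatrix}=(s-s_0)\begin{pmatrix}a\\0\end{pmatrix}.
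\]
Left-invertibility gives $(s-s_0)Y(s)=(a,b)$ on $\Omega$. Setting $s=s_0$ is a contradiction.
\end{proof}

\begin{remark}\label{rem:domain}
For a left-invertible agent with $\mu\geq1$, no solution of Problem \ref{p1} has $\mathcal D$ equal to the whole space. Indeed, Lemma \ref{lem:probe} with $s_0=0$ puts a nonzero real constant $b$ in $\mathcal U_1$. The step response $y_b$ of the agent to $b$ is analytic and not identically zero. Take a test agent \eqref{test} with $z(0)=0$ and $|kb+\sum\beta_ju_j|<1$ on $[0,1]$. By \eqref{bound}, $|\zeta|\leq M\varepsilon$. If $f$ and $g$ were defined everywhere, then $\xi$ and $u$ would be bounded on some interval $[0,t^*]$, with $t^*>0$ and the bound independent of $k$. On this interval $\zeta=ky_b+O(1)$, which is impossible as $k\to\infty$.
\end{remark}

\section{Scale-free clocked protocol design for MAS}

The obstruction in Theorem \ref{thm1} comes from neighbors that keep exciting the zero dynamics of an agent without being seen. With a common clock, all agents can pause together and read their relative states. Between pauses, the zero dynamics has only a bounded time in which to grow.

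\begin{assumption}\label{ass2}
The rate $\sigma>0$ is such that $(A+\sigma I,B)$ is stabilizable and $(C,A+\sigma I)$ is detectable.
\end{assumption}

\begin{remark}
Every stabilizable and detectable agent satisfies this for small $\sigma$. A controllable and observable agent satisfies it for all $\sigma$. Unobservable states do not affect $\zeta_i$, so we factor them out and take $(C,A)$ observable in this section.
\end{remark}

\begin{tcolorbox}[breakable,colback=white]
\textbf{Protocol 2: Clocked protocol}

Apply Lemma \ref{lem:form} to $(A,B,C)$ with $\alpha=\sigma$, and define $r$ and $\zeta_{1i}$ as in Protocol 1. Let $A_0,A_1,A_2$ be the block rows of $A$. Fix a smooth nonzero function $\phi$ with compact support in $(0,1)$ and $0\leq\phi\leq1$. Put
\[
W_o=\int_0^1e^{A\T\tau}C\T Ce^{A\tau}d\tau,\qquad
W_c=\int_0^1\phi(\tau)e^{A(1-\tau)}\bar B\bar B\T e^{A\T(1-\tau)}d\tau,
\]
and $U(\tau)=-\bar B\T e^{A\T(1-\tau)}W_c^{\dagger}e^A$, where $\dagger$ denotes the pseudoinverse. Cycle $k=0,1,\dots$ has two phases.

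\emph{Pause.} On $[2k,2k+1]$, set $u_i=0$ and compute
\[
\theta_i=e^AW_o^{-1}\int_0^1e^{A\T\tau}C\T\zeta_i(2k+\tau)\,d\tau .
\]

\emph{Action.} On $[2k+1,2k+2]$, use the time variable $\tau=t-2k-1$. Let $\chi_i=(\chi_{0i},\zeta_{1i},\chi_{2i})$, where $\chi_{0i}$ and $\chi_{2i}$ start from the corresponding blocks of $\theta_i$, and
\begin{equation}\label{prot2}
\begin{aligned}
\dot\chi_{0i}&=A_0\chi_i,\qquad \dot\chi_{2i}=A_2\chi_i,\\
w_i(\tau)&=\zeta_{1i}(\tau)-\zeta_{1i}(0)-\int_0^\tau(A_1\chi_i+\phi U\theta_i)\,d\tau',\\
u_i&=K(D)(\phi\,\eta_{i,0}).
\end{aligned}
\end{equation}
Here $\eta_{i,0}$ comes from the chain \eqref{chain}, restarted from zero, with the constant $\psi_i=\varepsilon_k:=\varepsilon e^{-2\sigma k}$.
\end{tcolorbox}

\begin{theorem}\label{thm2}
Let the agents \eqref{agent} and the rate $\sigma$ satisfy Assumption \ref{ass2}, with measurements \eqref{zeta}, and let $\varepsilon>0$. Then Protocol 2 solves Problem \ref{p2}, with $M$ depending only on $(A,B,C)$ and $\sigma$.
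\end{theorem}

We first estimate a single cycle. Let $P=W_cW_c^\dagger$. This is the orthogonal projection onto $\im W_c$, which is the controllable subspace of $(A,\bar B)$.

\begin{lemma}\label{lem:cycle}
In the action phase of cycle $k$, as long as the solution exists, $\theta_i=z_i(2k+1)$ and
\begin{equation}\label{wclock}
\dot w_i=\phi\Bigl(\sum_j\ell_{ij}\eta_{j,0}-U\theta_i\Bigr).
\end{equation}
There is a constant $c$, depending only on the design, such that $|\zeta_i|\leq c(|z_i(2k)|+\varepsilon_k)$ during the cycle. If the cycle is completed, then
\begin{equation}\label{recursion}
|z_i(2k+2)-(I-P)e^{2A}z_i(2k)|\leq c\,\varepsilon_k .
\end{equation}
\end{lemma}

\begin{proof}
All inputs vanish during the pause, so $\theta_i=e^Az_i(2k)=z_i(2k+1)$. In the action phase, put $\bar z_i=z_i-\sum_j\ell_{ij}X(D)(\phi\eta_{j,0})$. Then $C\bar z_i=\zeta_i$, and $\bar z_i=z_i$ at both ends of the phase. By \eqref{division},
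\[
\dot{\bar z}_i=A\bar z_i+\bar B\phi\sum_j\ell_{ij}\eta_{j,0}.
\]
The first and last block rows contain no input, so $\chi_i=\bar z_i$ by uniqueness. The middle row gives \eqref{wclock}. Therefore $\dot{\bar z}_i=A\bar z_i+\bar B(\phi U\theta_i+\dot w_i)$. Since $w_i(0)=0$, integration by parts yields
\[
\bar z_i(\tau)=\Phi(\tau)\theta_i+\bar Bw_i(\tau)+\int_0^\tau e^{A(\tau-\tau')}A\bar Bw_i(\tau')\,d\tau',
\]
where $\dot\Phi=A\Phi+\phi\bar BU$ and $\Phi(0)=I$. By the choice of $U$, we have $\Phi(1)=(I-P)e^A$. Each entry of $w_i$ is smaller in modulus than $\varepsilon_k$, and both estimates follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Consider the action phase of cycle $k$. Dividing $w_i$, $\psi_i$ and the chain states by $\varepsilon_k$ leaves the $e_{i,l}$ unchanged. After this scaling, \eqref{wclock} has the form \eqref{wdyn} on each bicomponent $\cB$, with $\alpha=0$, $\bar\psi_i=1$ and
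\[
b_i=\varepsilon_k^{-1}\Bigl(\sum_{j\notin\cB}\ell_{ij}\eta_{j,0}-U\theta_i\Bigr).
\]
If $\cB$ is basic, \eqref{h} gives $\sum_{\cB}h_i\theta_i=0$ and then $\sum_{\cB}h_i\dot w_i=0$. Hence $\sum_{\cB}h_iw_i=0$.

All $e_{i,l}$ start at zero. Applying Lemma \ref{lem:barrier} to the bicomponents in order therefore bounds all $\gamma(e_{i,l})$. The bound depends only on $L$, the design and an upper bound for $\max_j|\theta_j|/\varepsilon_k$. The remaining equations are linear, so every cycle is completed.

The matrix $(I-P)e^{2A}$ vanishes on the controllable subspace of $(A,\bar B)$ and induces the same map as $e^{2A}$ on the quotient. Since $(A+\sigma I,\bar B)$ is stabilizable, its spectral radius is less than $e^{-2\sigma}$. Iterating \eqref{recursion} gives
\[
|z_i(2k)|\leq M_1e^{-2\sigma k}\bigl(|z_i(0)|+\varepsilon\bigr),
\]
with $M_1$ depending only on the design. Together with Lemma \ref{lem:cycle}, this proves \eqref{bound}.

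The same estimate shows that $\max_j|\theta_j|/\varepsilon_k$ is bounded in $k$. So the bound on the $\gamma(e_{i,l})$ is the same in all cycles. By \eqref{eta} and \eqref{prot2}, $e^{\sigma t}u_i$ is bounded.
\end{proof}

\section{Examples}

\subsection{The triple integrator}

The agent $y_i^{(3)}=u_i$ is not covered by \cite[Theorem 1]{source}; in that paper it illustrates the collaborative protocol. In the coordinates $(y,\dot y,\ddot y)$, identity \eqref{division} holds with
\[
K(s)=(s+1)^2,\qquad X(s)=(0,1,s+2)\T,\qquad \bar B=(1,2,1)\T .
\]
The block $A_{00}$ has the double eigenvalue $-1$, and $A_{22}$ is empty. Protocol 1 has $r=2$, $w_i=\zeta_i$ and $u_i=\eta_{i,2}+2\eta_{i,1}+\eta_{i,0}$. It has three states and sends no messages. For any chosen $\sigma\in(0,1)$ and on every graph,
\[
|\zeta_i(t)|<\bigl(8|\zeta_i(t_i)|+\varepsilon\bigr)e^{-\sigma(t-t_i)} .
\]

\subsection{Non-minimum-phase agents}

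A minimal realization of $G(s)=(s-1)/(s(s-2))$ has $\mu=1$ and $\rank R(1)=n$. Problem \ref{p1} is not solvable for this agent, while Problem \ref{p2} is solvable at every rate.

A minimal realization of $\operatorname{diag}(G(s),1/(s+1))$ has the same unstable poles and the same unstable zero. Again $\mu=1$, but now $\rank R(s)\geq n+1$ everywhere. Protocol 1 therefore applies, and no clock is needed.

\section{Conclusion}

Weak output synchronization can be achieved with a bound on each agent's measurement whose constants do not depend on the network. For left-invertible agents and time-invariant odd protocols that admit late arrivals, \eqref{rank} is the exact condition. With a common clock and starting time, stabilizability and detectability suffice. The network still determines how large the inputs must be. Our analysis assumes an exact model, a fixed graph and noise-free measurements. We have not determined whether the converse in Theorem \ref{thm1} holds for protocols that are not odd, or what replaces \eqref{rank} for agents that are not left-invertible.

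\section*{Appendix}

The following facts concern a single agent.

\begin{lemma}\label{lem:square}
Under Assumption \ref{ass} with $\mu\geq1$, there is $K_0\in\R^{m\times\mu}$ such that $(A,BK_0)$ is stabilizable and the matrix $R(s)$ of $(A,BK_0,C)$ is injective on $\C^+$.
\end{lemma}

\begin{proof}
At points where the original $R(s)$ is injective, every injective $K_0$ preserves injectivity. At each of the finitely many other points of $\C^+$, the first $n$ columns of $R(s)$ are independent by detectability. By \eqref{rank}, some $\mu$ further columns are independent of them. At each eigenvalue $\lambda\in\C^+$, some $\mu$ columns of $B$ complete $\lambda I-A$ to rank $n$. We thus have finitely many maximal-rank conditions on $K_0$, each satisfied by some real matrix. Each fails only on a proper algebraic set, so a generic $K_0$ satisfies all of them.
\end{proof}

\begin{lemma}\label{lem:form}
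Let $\alpha\geq0$, and let $(A+\alpha I,B,C)$ be stabilizable and detectable. There are state coordinates, an invertible matrix $\Gamma$ and polynomial matrices $K$, $X$ such that
\begin{equation}\label{form}
\begin{gathered}
A=\begin{pmatrix}A_{00}&A_{01}&A_{02}\\A_{10}&A_{11}&A_{12}\\0&A_{21}&A_{22}\end{pmatrix},\quad
\bar B=\begin{pmatrix}0\\I\\0\end{pmatrix},\quad
X=\begin{pmatrix}X_0\\0\\0\end{pmatrix},\\
\Gamma C=\begin{pmatrix}0&I&0\\0&0&C_2\end{pmatrix},
\end{gathered}
\end{equation}
where blocks may be empty, and
\begin{equation}\label{division}
BK(s)=(sI-A)X(s)+\bar B .
\end{equation}
The matrix $A_{00}+\alpha I$ is Hurwitz. The pairs $(A+\alpha I,\bar B)$ and $(A_{22}+\alpha I,A_{21})$ are stabilizable. If $R(s)$ is injective on $\C^+$, then $(C_2,A_{22})$ is detectable.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the smallest subspace with $\im B\subset\mathcal S$ and $A(\mathcal S\cap\ker C)\subset\mathcal S$. Put $\mathcal N=\mathcal S\cap\ker C$. Let $N_0$ be a basis matrix of $\mathcal N$ and $(N_0\ \ B_1)$ one of $\mathcal S$, and write $AN_0=N_0P_0+B_1Q_0$. If $P_0v=sv$ and $Q_0v=0$ with $v\neq0$, then $N_0v$ is an unobservable eigenvector of $A$, so $\re s<-\alpha$. Hence $P_0+HQ_0+\alpha I$ is Hurwitz for some $H$. With $\bar B=B_1-N_0H$ and $A_{00}=P_0+HQ_0$ we get $AN_0=N_0A_{00}+\bar BQ_0$.

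Since $\mathcal S=\mathcal N\oplus\im\bar B$, the matrix $C\bar B$ is injective. Choose $\Gamma$ with $\Gamma C\bar B=(I\ \ 0)\T$. Let $\mathcal X$ be a complement of $\mathcal N$ in the kernel of the first block row of $\Gamma C$. The decomposition $\R^n=\mathcal N\oplus\im\bar B\oplus\mathcal X$ gives the stated forms of $A$, $\bar B$ and $\Gamma C$.

Consider the vectors $b\in\mathcal S$ for which $Bk(s)=(sI-A)x(s)+b$ has a polynomial solution with all coefficients of $x$ in $\mathcal N$. They form a subspace containing $\im B$. If such a $b$ lies in $\ker C$, then $Ab$ is also of this kind, because
\[
B\,sk(s)=(sI-A)\bigl(sx(s)+b\bigr)+Ab .
\]
By minimality this subspace is $\mathcal S$. Applying this to the columns of $\bar B$ gives \eqref{division}.

Let $(v_0,v_1,v_2)$ be a left eigenvector of $A$, with eigenvalue $s$ and $\re s\geq-\alpha$, that annihilates $\bar B$. Then $v_1=0$ and $v_0A_{00}=sv_0$, so $v_0=0$. The vector thus annihilates $\mathcal S\supset\im B$, which contradicts stabilizability. So $(A+\alpha I,\bar B)$ is stabilizable. A left eigenvector $v_2$ of $A_{22}$ with $\re s\geq-\alpha$ and $v_2A_{21}=0$ would give such a vector $(0,0,v_2)$. So $(A_{22}+\alpha I,A_{21})$ is stabilizable too.

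Finally, let $A_{22}v=sv$ and $C_2v=0$ with $s\in\C^+$. The vector $x=((sI-A_{00})^{-1}A_{02}v,\,0,\,v)$ satisfies $Cx=0$ and $(sI-A)x=\bar B\eta$ for some $\eta$. By \eqref{division}, $(x+X(s)\eta,\,K(s)\eta)\in\ker R(s)$. If $R(s)$ is injective, the last block of $x+X(s)\eta=0$ gives $v=0$.
\end{proof}

\begin{lemma}\label{lem:montel}
Let the agent be left-invertible, with $(C,A+\sigma I)$ detectable. Let $\dot z_\nu=Az_\nu+Bv_\nu$ on $[0,\infty)$, where each $e^{\sigma t}v_\nu$ is bounded. Suppose that $z_\nu(0)$ and $e^{\sigma t}Cz_\nu(t)$ are bounded uniformly in $\nu$ and $t$. Then the Laplace transforms $(\hat z_\nu,\hat v_\nu)$ are analytic on $\Omega=\{\re s>-\sigma\}$ and satisfy
\begin{equation}\label{laplace}
R(s)\begin{pmatrix}\hat z_\nu(s)\\ \hat v_\nu(s)\end{pmatrix}=\begin{pmatrix}z_\nu(0)\\ C\hat z_\nu(s)\end{pmatrix}.
\end{equation}
A subsequence of them converges locally uniformly on $\Omega$.
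\end{lemma}

\begin{proof}
Choose $H$ with $A+HC+\sigma I$ Hurwitz. The equation $\dot z_\nu=(A+HC)z_\nu-HCz_\nu+Bv_\nu$ shows that each $e^{\sigma t}z_\nu$ is bounded. This gives analyticity and \eqref{laplace}. The right side of \eqref{laplace} is bounded on compact subsets of $\Omega$, uniformly in $\nu$. Since $R$ has a rational left inverse, the same holds for $(\hat z_\nu,\hat v_\nu)$ away from finitely many points. The maximum principle extends the bound across these points, and Montel's theorem gives the subsequence.
\end{proof}

\end{document}
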